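# Reinforcement Learning under Latent Dynamics: What Is a Model of the Observations Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sees simple latent dynamics through rich observations can be given a class of *decoders*, which map observations to states, or a class of *emission processes*, which generate observations from states. The theory of reinforcement learning under latent dynamics is stated for decoders, but its basic lower bounds apply equally to emission classes. This paper asks whether a model of the observations has any statistical value.

Our negative result is that the gap can be exponential. We construct a known base MDP that needs $\mathrm{polylog}(N)$ episodes given any class of $N$ emission processes, and $\Omega(N)$ episodes given a certain class of $N$ decoders. Our positive result identifies what the decoders lack. For *every* finite base class, a learner that can model the outputs of the candidate decoders, in the sense of the *mismatch completeness* assumption of Amortila et al., matches the worst-case sample complexity of a learner with an emission class. The overhead is $|\mathcal A|H^2$ times logarithms of the class sizes. No coverability, rank, or identifiability condition is needed.

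## 1 Introduction

Some agents learn a world model by reconstructing their observations [HPBL23]. Others predict only their own future representations [SAGHCB21]. Theory has favored the second approach, because an accurate model of every pixel is a strong assumption. When the latent space is small, this choice costs little: a realizable decoder class suffices for sample-efficient learning [DKJADL19, MHKL20].

Amortila, Foster, Jiang, Krishnamurthy and Mhammedi [AFJKM24] studied general latent dynamics. They call a class of base MDPs *statistically modular* if it remains tractable behind an unknown decoder, and they show that many classes are not. In their hard instances the observations merely rename the states. Each decoder then determines its emission process, so a generative model would not help. Their positive result under pushforward coverability needs no generative model. In both cases the two kinds of prior knowledge behave alike, which leads us to ask:

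> *Can a model of the observations make an intractable latent-dynamics problem tractable? If so, how much of that model is needed?*

### 1.1 Contributions

**Contributions: Separation (Section 3).** We give a transformation that inserts uncontrolled, reward-free steps into any base class. Afterwards, every base algorithm can be lifted to rich observations using an emission class, while learning with a decoder class is no easier than before (Theorem 3.1). One consequence is a gap of $\mathrm{polylog}(N)$ versus $\Omega(N)$ for a single known base MDP. The observations in this example are one bit longer than the states (Corollary 3.1).

**Contributions: Equivalence (Section 4).** The *mismatch function* of a decoder is the law of its output given the true state. Amortila et al. assume a class that realizes these functions, composed with the dynamics, and obtain sample-efficient learning for coverable base MDPs. We show that this assumption recovers the whole worst-case benefit of a generative model, for arbitrary dynamics (Theorem 4.1). A finite base class is therefore modular under mismatch completeness *if and only if* it is modular with emission classes (Corollary 4.1). This replaces coverability with a necessary and sufficient condition.

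To our knowledge, neither result has appeared before. Appendix A discusses related work and the sources of our techniques.

## 2 Latent Dynamics with Three Kinds of Prior Knowledge

### 2.1 MDP preliminaries

All state, observation, action and reward sets are finite. An MDP $M$ with states $\mathcal S$, actions $\mathcal A$ and horizon $H$ is a sequence of kernels $M_h(r,s'\mid s,a)$, $h=0,\dots,H$. Layers $0$ and $H+1$ contain a single dummy state. Layer $0$ has a single action and no reward, so $M_0$ is the initial distribution. The total reward lies in $[0,1]$.

Policies are randomized, non-stationary and Markov. The *risk* of a policy is the optimal value minus its value. For a class $\mathcal C$ of MDPs and $\varepsilon,\delta\in(0,1)$, let $\mathsf{comp}(\mathcal C,\varepsilon,\delta)$ be the least number of online episodes after which some algorithm, in every member of $\mathcal C$, returns a policy of risk at most $\varepsilon$ with probability at least $1-\delta$.

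If $p$ is a law on reward–state pairs and $K$ is a kernel, then $pK$ is the law obtained by applying $K$ to the state and keeping the reward. The symbol $\lesssim$ hides absolute constants only.

### 2.2 Framework: Decoders, mismatch functions, and emissions

An *emission process* is a sequence of kernels $\psi_h:\mathcal S\to\Delta(\mathcal X)$. A *decoder* is a sequence of maps $\phi_h:\mathcal X\to\mathcal S$. We say that $\phi$ *decodes* $\psi$ if $\phi_h(x)=s$ whenever $\psi_h(x\mid s)>0$. We consider only emission processes that have a decoder.

In the *latent-dynamics MDP* $\langle\!\langle M,\psi\rangle\!\rangle$, the state $s_h$ evolves according to the *base MDP* $M$, and the agent sees $x_h\sim\psi_h(s_h)$. Its optimal value equals that of $M$.

**Definition 2.1 (Mismatch functions [AFJKM24]).** For any decoder $\phi'$, let $\Gamma^\psi_{\phi',h}(s)$ be the law of $\phi'_h(x)$ for $x\sim\psi_h(s)$. Define
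$$(\Gamma^\psi_{\phi'}\circ M)_h(s,a):=M_h(s,a)\,\Gamma^\psi_{\phi',h+1}.$$

This is a latent model. It predicts the reward and the next output of $\phi'$ from the true state and the action.

**Definition 2.2 (Three learning problems).** Let $\mathcal M$ be a class of base MDPs.

- For a finite decoder class $\Phi$, the class $\langle\!\langle\mathcal M,\Phi\rangle\!\rangle$ contains all $\langle\!\langle M,\psi\rangle\!\rangle$ such that $M\in\mathcal M$ and some $\phi\in\Phi$ decodes $\psi$.
- For a finite class $\mathcal L$ of latent models, the class $\langle\!\langle\mathcal M,\Phi\rangle\!\rangle_{\mathcal L}$ contains those that also satisfy *mismatch completeness*: $\Gamma^\psi_{\phi'}\circ M\in\mathcal L$ for all $\phi'\in\Phi$.
- For a finite emission class $\Psi$, the class $\langle\!\langle\mathcal M,\Psi\rangle\!\rangle$ contains all $\langle\!\langle M,\psi\rangle\!\rangle$ with $M\in\mathcal M$ and $\psi\in\Psi$.

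Amortila et al. impose completeness for every $M\in\mathcal M$. We need it only for the true one.

The three problems are ordered. Given finite $\mathcal M$ and $\Psi$, let $\Phi$ contain one decoder for each member of $\Psi$, and let $\mathcal L$ contain all the resulting models $\Gamma^\psi_{\phi'}\circ M$. Then
$$\langle\!\langle\mathcal M,\Psi\rangle\!\rangle\subseteq\langle\!\langle\mathcal M,\Phi\rangle\!\rangle_{\mathcal L}\subseteq\langle\!\langle\mathcal M,\Phi\rangle\!\rangle,\qquad |\Phi|\le|\Psi|,\quad |\mathcal L|\le|\mathcal M||\Psi|^2. \tag{1}$$

## 3 Separation: Emission Classes Are Stronger than Decoder Classes

### 3.1 Padding: A formal definition

Identify $\mathcal S$ with a subset of $\{0,1\}^n$, where $n\ge1$. Write $s(j)$ for the $j$th bit of $s$, and set $s(0)=s(n+1)=0$.

**Definition 3.1 (Padded MDP).** Fix $B\in\mathbb N$. The padded MDP $M^+$ has states $(s,b,w)\in\mathcal S\times[B]\times\{0,1\}$. We call $b$ the *background* and $w$ the *lamp*. Each layer $h\in[H]$ of $M$ becomes a block of steps $k=0,\dots,2n+2$.

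- On entry to a block, $s$ is drawn by $M$ and $b$ is drawn uniformly. Both stay fixed throughout the block.
- The lamp is a fresh fair bit at every step, with one exception. If $j\in[n+1]$ and $s(j)=0$, then at step $2j$ the lamp keeps its value from step $2j-1$.
- The action $a$ at the last step produces $(r,s')\sim M_h(s,a)$. At all other steps the action is ignored and the reward is zero.

We write $\mathcal M^+=\{M^+:M\in\mathcal M\}$.

When states are observed directly, $M$ and $M^+$ can simulate each other, so padding does not change the base problem.

### 3.2 Main result

**Theorem 3.1 (Padding helps emission classes only).** *Let $\mathcal M$ be any class of base MDPs on $\mathcal S\subseteq\{0,1\}^n$ with horizon $H$.*

1. *Suppose a base algorithm learns $\mathcal M$ with parameters $(\varepsilon,\delta)$ in $T_{\rm base}$ episodes. For every emission class $\Psi$, a black-box reduction to this algorithm gives*
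$$\mathsf{comp}(\langle\!\langle\mathcal M^+,\Psi\rangle\!\rangle,2\varepsilon,2\delta)\lesssim(T_{\rm base}+\varepsilon^{-1})\,\frac{nH\log(2|\Psi|)}{\delta}.$$
2. *For every decoder class $\Phi$ on $\mathcal X$, there is a decoder class $\Phi^+$ of the same size on $\mathcal X\times[B]\times\{0,1\}^2$ with the following property. If $T=\mathsf{comp}(\langle\!\langle\mathcal M^+,\Phi^+\rangle\!\rangle,\varepsilon,\delta)$, then some $T$-episode algorithm has expected risk at most $\varepsilon+\delta+H(T+1)^2/B$ in every member of $\langle\!\langle\mathcal M,\Phi\rangle\!\rangle$.*

The first bound does not depend on $B$. Taking $B$ large thus turns lower bounds for decoders into separations. We apply this to a version of the lock used in [SWFK24, AFJKM24].

**Corollary 3.1 (Exponential separation).** *For every $N=2^m\ge2$, there is a base MDP $M^+$ with two actions, horizon $m(4m+3)$ and $2mN^4$ states such that:*

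1. *Every emission class of size $N$, on any observation space, satisfies $\mathsf{comp}(\langle\!\langle\{M^+\},\Psi\rangle\!\rangle,\frac14,\frac14)\lesssim m^3$.*
2. *Some class of $N$ two-to-one decoders satisfies $\mathsf{comp}(\langle\!\langle\{M^+\},\Phi^+\rangle\!\rangle,\frac14,\frac14)\ge N/3-1$.*

The lower bound is nearly the largest possible. For a known base MDP, one can evaluate all $N$ decoders in $O(N\log N)$ episodes. Some redundancy in the observations is also necessary, because a one-to-one decoder determines its emission process.

**Intuition for the separation.** The lamp writes the name of the state into the *randomness* of the dynamics: step $2j$ uses a fresh coin exactly when $s(j)=1$. A generative model must account for each coin in its likelihood, so a model that fits the data names the state correctly.

A wrong decoder, however, can read a false lamp whose values are a fixed, unknown function of the state and background. Until a background repeats, the false lamp cannot be told from a random one.

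## 4 Equivalence: Mismatch Completeness Closes the Gap

In the example above, a learner that could predict each decoder's next output would expose the false lamp. An emission class offers much more than this. It specifies the joint law of all decoders' outputs, and it lets the learner simulate and plan in observation space. Our main positive result shows that, in the worst case, these further abilities are worth at most a polynomial factor.

**Theorem 4.1 (Mismatch completeness is as good as an emission class).** *Let $\mathcal M$, $\Phi$ and $\mathcal L$ be finite. Define*
$$T_0:=\max_\Psi\ \mathsf{comp}(\langle\!\langle\mathcal M,\Psi\rangle\!\rangle,\varepsilon,\tfrac18),$$
*where $\Psi$ ranges over classes of at most $|\mathcal M||\Phi|$ emission processes, each decoded by a member of $\Phi$. Then*
$$\mathsf{comp}(\langle\!\langle\mathcal M,\Phi\rangle\!\rangle_{\mathcal L},2\varepsilon,\tfrac13)\lesssim|\mathcal A|H^2\,(T_0+\varepsilon^{-2})\,\log(e|\Phi|)\,\log(e|\mathcal M||\Phi||\mathcal L|).$$

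The bound is linear in $T_0$, so it preserves the usual $\varepsilon^{-2}$ rate. The overhead does not depend on $|\mathcal S|$ or $|\mathcal X|$.

**Corollary 4.1 (Equivalence of two notions of modularity).** *Consider any family of finite base classes $\mathcal M$, with any complexity parameter $\kappa=\kappa(\mathcal M)$. Let $\mathrm{poly}$ allow polynomial dependence on $\kappa$, $|\mathcal A|$, $H$, $\log|\mathcal M|$, $\varepsilon^{-1}$ and $\log\delta^{-1}$. The following are equivalent:*

1. *$\mathsf{comp}(\langle\!\langle\mathcal M,\Psi\rangle\!\rangle,\varepsilon,\delta)\le\mathrm{poly}(\log|\Psi|)$ for all $\Psi$.*
2. *$\mathsf{comp}(\langle\!\langle\mathcal M,\Phi\rangle\!\rangle_{\mathcal L},\varepsilon,\delta)\le\mathrm{poly}(\log|\Phi|,\log|\mathcal L|)$ for all $\Phi$ and $\mathcal L$.*

The first statement concerns ordinary model-based learning with a finite model class. Any condition that suffices for such learning and is preserved by emissions therefore suffices under mismatch completeness. Coverability over all policies [XFBJK23] is one example. The padded classes of Section 3 are another, and they need not be coverable. Corollary 3.1 shows that the equivalence fails if $\mathcal L$ is withheld.

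**Technical overview: Redrawing the observations.** By the minimax theorem, we may assume a prior over environments. The proof then has three steps.

First, the learner explores until no policy reveals much about the base MDP, the decoder, or the mismatch function of a decoder drawn from the posterior. The whole collection of mismatch functions may have entropy $|\Phi|\log|\mathcal L|$. A maximal inequality shows that the learner pays only $\log(e|\Phi|)$ in place of $|\Phi|$ (Lemma D.1).

Second, for each pair of base MDP and decoder, the learner forms the posterior mean of the emission process. This gives a small emission class. It may be far from the truth, because averaging destroys the dependence across time that an unknown emission process creates. To repair this, the learner *redraws* each observation. It samples a fresh hypothesis from the posterior, decodes the observation under it, and emits a replacement. We show that the redrawn process is close to the averaged model of almost every hypothesis, with errors that add over the horizon rather than multiply (Lemma D.3).

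Third, the learner runs the algorithm for the averaged class on simulated episodes. It deploys the resulting policy on redrawn observations (Lemma D.4).

## 5 Discussion

A model of the observations can be exponentially valuable. Up to polynomial factors, its worst-case value comes from predicting what each candidate decoder will output next. Several questions remain.

**Statistical questions.** We do not know whether the factor $|\mathcal A|$ in Theorem 4.1 is necessary. Our separating MDPs are engineered and have large coverability, so they do not settle whether coverable classes are modular with decoders alone [AFJKM24].

**Algorithmic questions.** The learner in Theorem 4.1 comes from a minimax argument and is not computationally efficient. Can an explicit self-predictive objective achieve the same guarantee?

## A Additional Discussion of Related Work

**Latent dynamics.** The closest work is [AFJKM24], from which we take the framework, the mismatch functions, and the observation that an emission class yields mismatch completeness. Theorem 4.1 is a converse to that observation at the level of sample complexity. Their guarantee requires coverability and reduces to a base algorithm. Ours requires no condition on the dynamics and reduces to an algorithm for an emission class.

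**Reconstruction and self-prediction.** Sobal et al. [Sob+22] show that particular joint-embedding objectives fail on static backgrounds where reconstruction succeeds. Corollary 3.1 proves a related effect against every algorithm, even when the latent dynamics are known. Voelcker et al. [VKGF24] compare the learning dynamics of the two approaches in linear models. Cui et al. [CZWCW26] study their approximation and estimation errors.

Temporally correlated distractors are also known to obstruct representation learning in other settings [EMKAL22, MSXLL24]. Sun et al. [SJKAL19] separate model-based from model-free learning by restricting what the model-free learner observes. Both of our learners see complete trajectories.

**Techniques.** Several ingredients are borrowed.

- Hiding a random table behind states that never repeat is used in [FKSX22, KLS25].
- Emission probabilities cancel in temporal density ratios, as exploited in [HM17, MHKL20].
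- The tempered likelihood follows [Zha06]. Restarting a base algorithm with a voted decoder follows the hindsight reduction of [AFJKM24].
- Combining minimax duality with information gain follows [RV16, BDKP15]. See [LWZ25] for information about only part of a model.
- Running an algorithm in a reference environment is the standard lower-bound argument for the decision-estimation coefficient [FGH23].

The padding, the posterior-weighted information bound and the redrawing argument are, to our knowledge, new.

## B Technical Tools

Write $D^2(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2\in[0,2]$ for the squared Hellinger distance. We use the following standard facts.

- $D$ is a metric, and $\mathrm{TV}^2\le D^2\le\mathrm{KL}$.
- $D^2$ is jointly convex and does not increase when a kernel is applied to both arguments.
- If two joint laws share their first marginal, their $D^2$ is the expected $D^2$ between their conditionals.

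Since $p\le2q+2(\sqrt p-\sqrt q)^2$ pointwise, we also have
$$\mathbb E_p f\le2\,\mathbb E_qf+4D^2(p,q)\qquad\text{whenever }0\le f\le2. \tag{2}$$

**Lemma B.1 (Chain rule; Lemma D.2 of [FHQR24]).** *Let $P$ and $Q$ be laws of a sequence $X_1,\dots,X_k$, with successive conditional laws $P_i$ and $Q_i$. Then*
$$D^2(P,Q)\le7\,\mathbb E_P\sum_{i=1}^kD^2\big(P_i(\cdot\mid X_{<i}),Q_i(\cdot\mid X_{<i})\big).$$

By convexity, the bound remains valid if $P_i$ is conditioned on additional variables. We take algorithms to be defined on all transcripts, including impossible ones.

## C Proofs for Section 3: Separation

### C.1 Proof of Theorem 3.1, part 1

Let $\psi\in\Psi$ be the true emission process. Fix a block, write its observations as $x_0,\dots,x_{2n+2}$, and let $s$ be its base state.

For each $\psi'\in\Psi$, choose a decoder $\phi'$. Let $\sigma_{\psi'}(x_{2n+2})$ be the $\mathcal S$-component of the state it decodes at the last step. Let $\ell_{\psi'}$ be the probability of $x_1,\dots,x_{2n+2}$ when the block starts in state $\phi'(x_0)$ and emits through $\psi'$. This likelihood does not involve the base MDP or the policy.

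**Lemma C.1 (The likelihood identifies the state).** *Fix a policy and let $p_0$ be the true law of $x_0$. Put $P=p_0\ell_\psi$ and $P'=p_0\ell_{\psi'}$. Then*
$$P\big(\sigma_{\psi'}(x_{2n+2})\ne s\big)\lesssim n\,D^2(P,P').$$

**Proof.** Let $d$ be the law of $(s,b)$ under $P$. For $j\in[n+1]$, each of the lamps at steps $2j-1$ and $2j$ is uniform given $(s,b)$. Given also the first lamp, the realized value of the second has probability $2^{-s(j)}$. By decodability, the emission probabilities cancel in the ratio
$$\rho_j:=\frac{P(x_{2j-1},x_{2j})}{P(x_{2j-1})P(x_{2j})}=\frac{2^{1-s(j)}}{d(s,b)}.$$
Hence $\rho_{n+1}/\rho_j=2^{s(j)}$ on the support of $P$. This calculation holds for any initial law. On the support of $P'$ it therefore gives $\rho'_{n+1}/\rho'_j=2^{s'(j)}$, where $s'=\sigma_{\psi'}(x_{2n+2})$.

Consider a sequence in both supports with $s(j)\ne s'(j)$ for some $j$. Each of the two expressions is a product of six marginal probabilities or their inverses, and they differ by a factor of two. So at least one of the six marginals has likelihood ratio $P'/P$ outside $(2^{-1/6},2^{1/6})$.

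For any fixed marginal, $(\sqrt P-\sqrt{P'})^2\ge(1-2^{-1/12})^2P$ at all such points. By data processing, they have total $P$-probability at most $320D^2(P,P')$. There are $3(n+1)$ marginals in all. Finally, sequences outside the support of $P'$ have $P$-probability at most $D^2(P,P')$. A union bound finishes the proof. ∎

**An online decoder.** Before episode $t$, and separately for each block, form weights
$$q_t(\psi')\propto\prod_{i<t}\sqrt{\ell^{(i)}_{\psi'}},$$
where $\ell^{(i)}$ is evaluated on episode $i$. Decode the last observation of the block by a $q_t$-weighted plurality vote of the maps $\sigma_{\psi'}$.

Let $Y_t=\sum_{\psi'}\prod_{i<t}(\ell^{(i)}_{\psi'}/\ell^{(i)}_\psi)^{1/2}$. Then $Y_1=|\Psi|$ and $Y_t\ge1$. Condition on the past and on the policy of episode $t$, and let $P_t,P'_t$ be the laws in Lemma C.1. Then
$$\mathbb E_t\log\frac{Y_{t+1}}{Y_t}\le\mathbb E_t\frac{Y_{t+1}}{Y_t}-1=-\tfrac12\,\mathbb E_{\psi'\sim q_t}D^2(P_t,P'_t).$$
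Summing gives $\mathbb E\sum_t\mathbb E_{q_t}D^2(P_t,P_t')\le2\log|\Psi|$.

When the vote is wrong, at least half of the weight is wrong. Apply Lemma C.1 and sum over the $H$ blocks. For any adaptive sequence of policies, the expected number of episodes with a decoding error is at most $\Xi:=CnH\log(2|\Psi|)$, for an absolute constant $C\ge1$.

**The reduction.** Perform $R=\lceil\Xi/\delta\rceil$ runs, updating the decoder after every episode. In each run, start a fresh copy of the base algorithm and give it $T_{\rm base}$ decoded *training* episodes. Then play its output $\hat\pi$, composed with the current decoder, for $\lceil1/\varepsilon\rceil$ *test* episodes. Return the policy played in a uniformly random test episode.

Let $E_1$ and $E_2$ be the expected total numbers of training and test episodes with a decoding error, so that $E_1+E_2\le\Xi$. Each run can be coupled with a run on the true states of $M$ so that the two agree until the first error. The selected $\hat\pi$ therefore has risk above $\varepsilon$ in $M$ with probability at most $\delta+E_1/R$.

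The value of the returned policy differs from that of $\hat\pi$ by at most its probability $u$ of making a decoding error. We have $\mathbb Eu\le\varepsilon E_2/R$, so $\Pr(u>\varepsilon)\le E_2/R$. The risk thus exceeds $2\varepsilon$ with probability at most $\delta+\Xi/R\le2\delta$. ∎

### C.2 Proof of Theorem 3.1, part 2

**Observation space and decoder class.** An observation is $(x,b,v)$, where $v=(v(0),v(1))$ is a pair of bits. For $\phi\in\Phi$, define $\phi^+$ at step $k$ of block $h$ by
$$\phi^+_{h,k}(x,b,v)=\big(s,\ b,\ v(s(\lceil k/2\rceil))\big),\qquad s=\phi_h(x).$$

**A random emission process.** Let $\lambda$ be the uniform law on sequences of pairs $(v_0,\dots,v_{2n+2})$ that satisfy $v_{2j}(0)=v_{2j-1}(0)$ for all $j\in[n+1]$.

Fix $\langle\!\langle M,\psi\rangle\!\rangle$ with decoder $\phi\in\Phi$. Draw a table $g$ that contains, independently for each $(h,s,b)$, an observation $x\sim\psi_h(s)$ and an independent sequence $(v_k)\sim\lambda$. Define a deterministic emission process $\psi^g$ as follows. At step $k$ of block $h$, in state $(s,b,w)$, look up the entry $(h,s,b)$, overwrite coordinate $s(\lceil k/2\rceil)$ of $v_k$ with $w$, and emit $(x,b,v_k)$. Then $\phi^+$ decodes $\psi^g$ for every $g$.

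Suppose a block uses an entry that has not been used before. For every $s$, the overwritten sequence again has law $\lambda$. Indeed, if $s(j)=0$, then coordinate $0$ at steps $2j-1$ and $2j$ receives one fair bit, repeated. If $s(j)=1$, then coordinate $1$ receives two independent fair bits. At step $0$, a fair bit replaces a fair bit. Given $s$, $b$ and the past, the block therefore shows one sample from $\psi_h(s)$ and an independent sample from $\lambda$.

**Simulation.** Take a $T$-episode learner for $\langle\!\langle\mathcal M^+,\Phi^+\rangle\!\rangle$. We simulate each of its episodes with one episode of $\langle\!\langle M,\psi\rangle\!\rangle$. Draw the backgrounds and the sequences from $\lambda$ in advance. With these fixed, the learner's rule at the last step of each block is a policy on $\mathcal X$. Play that policy and fill in the padded trajectory.

Treat an execution of the learner's output as episode $T+1$. Its expected return in the simulation is the value of a policy on $\mathcal X$, namely the learner's last-step rule averaged over $(b,v)$. Return this policy.

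Condition on all backgrounds. If no block has the same background in two of the $T+1$ episodes, then the simulation has the same law as an interaction with $\langle\!\langle M^+,\psi^g\rangle\!\rangle$ for random $g$. A repetition has probability at most $H(T+1)^2/B$. For each $g$, the learner has expected risk at most $\varepsilon+\delta$. The two problems have the same optimal value, so the claim follows. ∎

### C.3 Proof of Corollary 3.1

Let $H=m$ and $\mathcal A=\{0,1\}$. The base MDP draws a uniform password $c\in\{0,1\}^m$. Its state records $c$ and the actions so far, padded with zeros, so $\mathcal S=\{0,1\}^{2m}$. The only reward is $\mathbb 1\{a_{1:m}=c\}$, paid at the end.

Pad this MDP with $n=2m$ and $B=mN^2$. The base MDP is known, so $T_{\rm base}=0$ and part 1 of Theorem 3.1 gives the upper bound.

For $z\in\{0,1\}^m$, consider the emission process on $\mathcal X=\mathcal S$ that replaces $c$ by $c\oplus z$. Let $\Phi$ contain the $N$ inverse maps. They are bijections, so the members of $\Phi^+$ are two-to-one.

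Draw $z$ uniformly. In the unpadded problem, the displayed password $y=c\oplus z$ is independent of $z$, and an episode is rewarded exactly when the guess $a_{1:m}\oplus y$ equals $z$. An algorithm that is always given zero reward makes guesses independent of $z$, and the real interaction agrees with this one up to the first correct guess. Counting the execution of its output, a $T$-episode algorithm therefore has expected risk at least $1-u$, where $u=(T+1)/N$.

Part 2 of Theorem 3.1, with $\varepsilon=\delta=\frac14$, now gives $1-u\le\frac12+u^2$. This forces $u>\frac13$. ∎

## D Proofs for Section 4: Equivalence

An *instance* is a triple $\omega=(M,\phi,\psi)$ such that $M\in\mathcal M$, $\phi\in\Phi$ decodes $\psi$, and mismatch completeness holds. Its *hypothesis* is $\theta=(M,\phi)$. For $\phi'\in\Phi$, put
$$Z_{\phi'}:=(\theta,\ \Gamma^\psi_{\phi'}\circ M).$$
This variable takes at most $|\mathcal M||\Phi||\mathcal L|$ values.

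Let $\mu$ be a finitely supported law on instances, and let $\nu$ be the law of $\theta$ under $\mu$. We also denote hypotheses by $\alpha=(M^\alpha,\phi^\alpha)$ and $\beta$, and we abbreviate $Z_\alpha=Z_{\phi^\alpha}$. Define
$$\mathsf{info}(\mu):=\max_\pi\sum_\alpha\nu(\alpha)\,I(Z_\alpha;\tau),$$
where $\omega\sim\mu$ and $\tau$ is one trajectory of $\pi$ in $\omega$. The maximum is attained by a deterministic policy. Indeed, every policy is a mixture of deterministic ones, and revealing the mixture component can only increase the information.

### D.1 Exploration reaches an uninformative posterior

**Lemma D.1.** *Let $\mu_t$ be the posterior before episode $t$. Suppose episode $t$ uses a policy that attains $\mathsf{info}(\mu_t)$. Then, for every $T$,*
$$\mathbb E\sum_{t=1}^T\mathsf{info}(\mu_t)\le\Lambda:=\log(e|\Phi|)\log(e|\mathcal M||\Phi||\mathcal L|).$$

**Proof.** Fix $\phi'\in\Phi$. Let $p_t=\mu_t(\phi=\phi')$ and $m_t=\max_{i\le t}p_i$, with $m_0=0$. Let $G_t$ be the entropy of $Z_{\phi'}$ under $\mu_t$. The contribution of $\phi'$ to $\mathsf{info}(\mu_t)$ is $p_t(G_t-\mathbb E_tG_{t+1})$, and the second factor is nonnegative. Since $p_t\le m_t$ and $m_t$ is known before episode $t$, the expected total contribution is at most
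$$\mathbb E\sum_{t=1}^Tm_t(G_t-G_{t+1})\le\mathbb E\sum_{t=1}^T(m_t-m_{t-1})G_t\le\log(|\mathcal M||\Phi||\mathcal L|)\,\mathbb E\,m_T.$$
The sequence $(p_t)$ is a martingale in $[0,1]$, so Doob's inequality gives $\Pr(m_T\ge u)\le p_1/u$. Integrating, $\mathbb E\,m_T\le p_1+p_1\log(1/p_1)$. The sum of these bounds over $\phi'$ is at most $1+\log|\Phi|$. ∎

### D.2 Typical hypotheses are self-predictive

In Sections D.2–D.4, fix $\mu$ with $\mathsf{info}(\mu)\le\eta$. Since $\theta$ is part of every $Z_\alpha$, we also have $I(\theta;\tau)\le\eta$ for every policy.

For an instance $\omega$, define its transition kernel and its *redrawing kernel* by
$$P^\omega_h(x,a)=M_h(\phi_h(x),a)\,\psi_{h+1},\qquad K^\omega_h(x)=\psi_h(\phi_h(x)).$$
Redrawing leaves dummy states unchanged.

For $\alpha$ in the support of $\nu$, let $\bar\psi^\alpha=\mathbb E_\mu[\psi\mid\theta=\alpha]$. This emission process is decoded by $\phi^\alpha$. Define $\bar P^\alpha$ and $\bar K^\alpha$ by the same formulas, using $(M^\alpha,\phi^\alpha,\bar\psi^\alpha)$.

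We omit layer indices when they are clear. In a product such as $PK$, the kernel $K$ belongs to the next layer. If $\theta$ is the hypothesis of $\omega$, then redrawing preserves the state decoded by $\phi$, so
$$P^\omega\bar K^\theta=\bar P^\theta,\qquad\bar P^\theta K^\omega=P^\omega,\qquad\bar K^\theta K^\omega=K^\omega. \tag{3}$$
By linearity, $\mathbb E[P^\omega\mid\theta]=\bar P^\theta$ and $\mathbb E[K^\omega\mid\theta]=\bar K^\theta$. Finally,
$$P_h^\omega(x,a)\,\bar K^\alpha=(\Gamma^\psi_{\phi^\alpha}\circ M)_h(\phi_h(x),a)\,\bar\psi^\alpha_{h+1}, \tag{4}$$
which depends on $\omega$ only through $Z_\alpha$.

**Lemma D.2.** *Fix a policy and a layer $h\in\{0,\dots,H\}$. Draw $\omega\sim\mu$ and run the policy to obtain $x_h$. Draw $\alpha,\beta\sim\nu$ independently of each other and of everything else. For kernels $F,F'$ that may depend on these variables, write*
$$\Delta(F,F')=\mathbb E\max_aD^2\big(F(x_h,a),F'(x_h,a)\big).$$
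*Then:*

- *(a) $\Delta(P^\omega\bar K^\alpha,\bar P^\alpha)\lesssim|\mathcal A|\eta$.*
- *(b) $\Delta(\bar P^\beta\bar K^\alpha,\bar P^\alpha)\lesssim|\mathcal A|\eta$. The same holds if either one of $\alpha,\beta$ is replaced by $\theta$.*

**Proof.** Change the policy so that $a_h$ is uniform. This preserves the law of $(\omega,x_h)$. It suffices to prove bounds of order $\eta$ with all kernels evaluated at $(x_h,a_h)$, as they are below.

Let $F(x,a)$ be the conditional law of $(r_h,x_{h+1})$ given $(x_h,a_h)=(x,a)$ in this experiment, with $\omega$ integrated out. For any function $Z$ of $\omega$,
$$\mathbb E\,D^2\big(\mathrm{law}(r_h,x_{h+1}\mid Z,x_h,a_h),F\big)\le I(Z;r_h,x_{h+1}\mid x_h,a_h)\le I(Z;\tau).$$
Take $Z=Z_\alpha$ for fixed $\alpha$, apply $\bar K^\alpha$ to both arguments, use (4), and average over $\alpha$. Then take $Z=\theta$, apply $\bar K^\theta$, and use (3). This gives
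$$\mathbb E\,D^2(P^\omega\bar K^\alpha,F\bar K^\alpha)\le\eta,\qquad\mathbb E\,D^2(\bar P^\theta,F\bar K^\theta)\le\eta.$$
The laws of $(\theta,\tau)$ and $(\alpha,\tau)$ have $D^2\le I(\theta;\tau)\le\eta$. By (2), the second bound therefore implies $\mathbb E\,D^2(\bar P^\alpha,F\bar K^\alpha)\le6\eta$. The triangle inequality yields
$$\mathbb E\,D^2(P^\omega\bar K^\alpha,\bar P^\alpha)\lesssim\eta,$$
which proves (a).

By (4), the integrand in the last display is a function of $(\alpha,Z_\alpha,\tau)$. Let $\omega'$ be an independent copy of $\omega$. Replacing $Z_\alpha(\omega)$ by $Z_\alpha(\omega')$ changes the law of this triple by at most $\eta$ in $D^2$. Hence (2) gives $\mathbb E\,D^2(P^{\omega'}\bar K^\alpha,\bar P^\alpha)\lesssim\eta$.

Now average over $\omega'$ given its hypothesis $\beta$. Since $\omega'$ is independent of $(\alpha,\tau)$, convexity proves the first claim of (b). One more use of (2) and $I(\theta;\tau)\le\eta$ replaces either $\alpha$ or $\beta$ by $\theta$. ∎

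### D.3 Redrawing simulates the averaged models

Let $K=\sum_\alpha\nu(\alpha)\bar K^\alpha$. For a policy $\pi$, let $\pi\circ K$ be the Markov policy that draws $y_h\sim K_h(x_h)$ and plays $a_h\sim\pi_h(y_h)$. Let $\bar P^\theta(\pi)$ be the trajectory law of $\pi$ in $\langle\!\langle M^\theta,\bar\psi^\theta\rangle\!\rangle$. Write $\bar J^\theta$ for values in that MDP and $J^\omega$ for values in the instance $\omega$.

**Lemma D.3 (Redrawing lemma).** *For every policy $\pi$, there is a trajectory law $W(\pi)$, depending only on $\pi$ and $\mu$, such that*
$$\mathbb E_{\theta\sim\nu}D^2\big(W(\pi),\bar P^\theta(\pi)\big)\lesssim|\mathcal A|H^2\eta, \tag{5}$$
$$\mathbb E_{\omega\sim\mu}\big(J^\omega(\pi\circ K)-\bar J^\theta(\pi)\big)^2\lesssim|\mathcal A|H^2\eta. \tag{6}$$

**Proof.** Consider the following *real* experiment. Draw $\omega\sim\mu$. At each layer, draw a fresh $\alpha_h\sim\nu$, then $y_h\sim\bar K^{\alpha_h}(x_h)$, then $a_h\sim\pi_h(y_h)$. This executes $\pi\circ K$. Put
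$$\zeta_h=(\alpha_{0:h},y_{0:h},a_{0:h},r_{0:h-1}),\qquad N_h=\bar P_h^{\alpha_h}(y_h,a_h),$$
with a dummy action at layer $H+1$. The decoder $\phi^{\alpha_h}$ assigns the same state to $x_h$ and $y_h$. In the real experiment we therefore also have $N_h=\bar P_h^{\alpha_h}(x_h,a_h)$.

Define an *ideal* law $W$ for $\zeta_{H+1}$ that does not involve $\omega$. The variables $\alpha_h$ and $a_h$ are drawn as above, and
$$(r_h,y_{h+1})\sim N_h\bar K^{\alpha_{h+1}}.$$
Let $W(\pi)$ be the law of $(y_h,a_h,r_h)_{h\le H}$ under $W$. Set $\gamma=|\mathcal A|H\eta$.

**Step 1: The redrawn process is nearly independent of $\omega$.** In the real experiment, given $(\omega,\zeta_h,x_h,\alpha_{h+1})$, the pair $(r_h,y_{h+1})$ has law $P^\omega(x_h,a_h)\bar K^{\alpha_{h+1}}$. The pair $(\alpha_h,\alpha_{h+1})$ is independent of $(\omega,x_h)$. The expected $D^2$ from the ideal conditional law is thus at most
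$$2\Delta(P^\omega\bar K^\alpha,\bar P^\alpha)+2\Delta(\bar P^\beta\bar K^\alpha,\bar P^\alpha)\lesssim|\mathcal A|\eta,$$
by Lemma D.2 for the policy $\pi\circ K$. The maximum in $\Delta$ accounts for the dependence of $a_h$ on $\alpha_h$. Lemma B.1 now gives
$$D^2\big(\mathrm{law}(\omega,\zeta_{H+1}),\ \mu\otimes W\big)\lesssim\gamma. \tag{7}$$

**Step 2: The next real observation.** Let $U_h$ be the real law of $(\theta,\zeta_h,r_h,x_{h+1})$. Let $V_h$ be the law under which $\theta\sim\nu$ and $\zeta_h\sim W$ are independent, and $(r_h,x_{h+1})\sim N_h\bar K^\theta$. We claim that
$$D^2(U_h,V_h)\lesssim\gamma. \tag{8}$$
Evaluate kernels at $(x_h,a_h)$. By (3) and data processing,
$$D^2(P^\omega,N_hK^\omega)=D^2(\bar P^\theta K^\omega,\bar P^{\alpha_h}\bar K^\theta K^\omega)\le D^2(\bar P^\theta,\bar P^{\alpha_h}\bar K^\theta).$$
The expectation of the right side is $O(|\mathcal A|\eta)$ by Lemma D.2(b). At this cost in $D^2$, we may generate $(r_h,x_{h+1})$ from $N_hK^\omega$. This kernel is a function of $(\omega,\zeta_h)$, so by (7) we may then replace the law of $(\omega,\zeta_h)$ by $\mu\otimes W$ at cost $O(\gamma)$. Averaging $K^\omega$ given $\theta$ produces $V_h$, which proves (8).

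**Step 3: The redrawing hypothesis hardly matters.** Given the real trajectory $\tau$, the auxiliary variables $(\alpha_h,y_h)_h$ are independent of $\omega$. Under $U_h$, the mutual information between $\theta$ and the remaining variables is therefore at most $\eta$. So $U_h$ is within $\eta$ in $D^2$ of the product of these two marginals.

By (8), data processing and the triangle inequality, $V_h$ is within $O(\gamma)$ of the product of its own two marginals. Under that product, $(r_h,x_{h+1})\sim N_hK$. Hence
$$\mathbb E_{\nu\otimes W}\,D^2(N_h\bar K^\theta,N_hK)\lesssim\gamma. \tag{9}$$

**Step 4: Self-prediction holds at redrawn observations.** Define
$$f(\beta,y)=\mathbb E_{\alpha\sim\nu}\max_aD^2\big(\bar P_h^\beta(y,a)\bar K^\alpha,\bar P_h^\alpha(y,a)\big)\in[0,2].$$
Lemma D.2(b) gives $\mathbb Ef(\theta,x_h)\lesssim|\mathcal A|\eta$ in the real experiment. For $h\ge1$, the law of $(\theta,x_h)$ under $V_{h-1}$ is exactly the law of $(\alpha_h,y_h)$ under $W$. So (8) and (2) give $\mathbb E_Wf(\alpha_h,y_h)\lesssim\gamma$. For $h=0$ this is immediate, because $x_0$ and $y_0$ are the dummy state. Therefore
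$$\mathbb E_{\nu\otimes W}\,D^2\big(N_h\bar K^\theta,\bar P^\theta_h(y_h,a_h)\big)\lesssim\gamma. \tag{10}$$

**Step 5: Conclusion.** Under $W$, the law of $(r_h,y_{h+1})$ given $\zeta_h$ is $N_hK$. By (9) and (10), its expected $D^2$ from $\bar P_h^\theta(y_h,a_h)$ is $O(\gamma)$. Apply Lemma B.1 for each fixed $\theta$, with the expectation taken under $W$, and average over $\theta$. This proves (5).

By (5) and (7), the laws of the reward sequence under $\pi\circ K$ in $\omega$ and under $\bar P^\theta(\pi)$ have expected $D^2$ of order at most $H\gamma$. Total rewards lie in $[0,1]$ under both laws, so $\mathrm{TV}^2\le D^2$ gives (6). ∎

### D.4 An uninformative posterior determines a good policy

**Lemma D.4.** *There is an absolute constant $c>0$ such that the following holds. If*
$$\mathsf{info}(\mu)\le\eta:=\frac{c}{|\mathcal A|H^2(T_0+\varepsilon^{-2})},$$
*then, without further interaction, one can sample a policy whose risk in $\omega\sim\mu$ is at most $3\varepsilon/2$ with probability at least $3/4$.*

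**Proof.** The class $\Psi=\{\bar\psi^\alpha:\nu(\alpha)>0\}$ is admissible in the definition of $T_0$. Take a $T_0$-episode algorithm for $\langle\!\langle\mathcal M,\Psi\rangle\!\rangle$. Answer each policy $\pi$ that it requests with a sample from $W(\pi)$, and let $\hat\pi$ be its output. We return $\hat\pi\circ K$.

Let $Q$ be the law of the simulated transcript and output, which are independent of $\omega$. Let $Q^\theta$ be their law when the algorithm runs in $\langle\!\langle M^\theta,\bar\psi^\theta\rangle\!\rangle$. Apply Lemma B.1 across episodes, with the expectation taken under $Q$. By (5),
$$\mathbb E_\theta D^2(Q,Q^\theta)\lesssim T_0|\mathcal A|H^2\eta\le c.$$
So $\hat\pi$ has risk above $\varepsilon$ in $\langle\!\langle M^\theta,\bar\psi^\theta\rangle\!\rangle$ with probability at most $\frac18+O(\sqrt c)$.

Since $\hat\pi$ is independent of $\omega$, we may apply (6) conditionally on it. Markov's inequality shows that $|J^\omega(\hat\pi\circ K)-\bar J^\theta(\hat\pi)|>\varepsilon/2$ with probability $O(c)$. Both MDPs have the optimal value of $M^\theta$. Taking $c$ small proves the lemma. ∎

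### D.5 Proofs of Theorem 4.1 and Corollary 4.1

**Proof of Theorem 4.1.** Take $\eta$ from Lemma D.4 and let $T=\lceil12\Lambda/\eta\rceil$. This has the order claimed in the theorem.

Fix a finitely supported prior. Explore as in Lemma D.1 until the first $t\le T$ with $\mathsf{info}(\mu_t)\le\eta$. By Markov's inequality, no such $t$ exists with probability at most $\Lambda/(T\eta)\le1/12$. When the learner stops, the conditional law of $\omega$ is $\mu_t$, so it can apply Lemma D.4. With probability at least $2/3$, it obtains a policy of risk at most $3\varepsilon/2$.

Round this policy to a fixed finite set of policies, changing each action distribution by at most $\varepsilon/(2H)$ in total variation. Its risk increases by at most $\varepsilon/2$.

It remains to remove the prior. Consider the game in which nature chooses an instance and the learner chooses a deterministic $T$-episode algorithm that plays deterministic policies and outputs a rounded policy. The learner's payoff is the probability that the output has risk at most $2\varepsilon$.

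The learner has finitely many pure strategies, so nature's payoff vectors form a bounded subset of a finite-dimensional space. We have shown that every convex combination of these vectors has a coordinate of at least $2/3$. The same then holds throughout their closed convex hull. By the minimax theorem, one randomized algorithm has payoff at least $2/3$ on every instance. ∎

**Proof of Corollary 4.1.** Statement 2 implies statement 1 by (1).

Conversely, statement 1 makes $T_0$ polynomial in $\log|\Phi|$ and the allowed parameters. Run the learner of Theorem 4.1, with $\varepsilon/3$ in place of $\varepsilon$, independently $k=\lceil\log_3(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, some output has risk at most $2\varepsilon/3$.

Evaluate each output for $O(\varepsilon^{-2}\log(4k/\delta))$ episodes. By Hoeffding's inequality, all estimates are accurate to $\varepsilon/6$ with probability at least $1-\delta/2$. The output with the largest estimate then has risk at most $\varepsilon$. ∎
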